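\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CFD}{\mbox{\tiny{CFD}}}
\newcommand{\CMF}{\mbox{\tiny{CMF}}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newtheorem{assumption}{{\sc Assumption}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{proposition}{{\sc Proposition}}

\begin{document}

\begin{center}
{\Large Causal Inference in Before-After Studies under Unrestricted Selection\\[3pt] with an Application to Crash Count Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{ABSTRACT}

\noindent Difference-in-differences (DID) is designed for selection on fixed unobserved traits, and lagged-outcome adjustment for selection on past outcomes. Neither is valid in general when both kinds of selection operate. We show that the effect of a binary treatment can be identified with no restriction on selection other than overlap. Assignment may depend arbitrarily on fixed effects, past outcomes and even future shocks. We require three periods, a stable and complete dependence between the ranks of successive untreated outcomes, and an effect that acts through an unknown increasing map. The time trend is unrestricted, and the assumptions are scale-free. The result fails with three treatment arms. We give an estimator without tuning parameters that is consistent under every such selection mechanism. It estimates the counterfactual distribution at the root-$N$ rate wherever selection is associated with the past outcome. For Gaussian dependence it also attains the minimax rate over all mechanisms, which is $(\log N)^{-1/2}$. For Poisson crash counts, one before period and one after period identify the crash modification factor.

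\section{Introduction}\label{sec:intro}

Difference-in-differences (DID) evaluates a treatment by comparing how outcomes change over time in a treated group and a control group. Its validity rests on the parallel trend assumption. Under that assumption the effect on the treated can be estimated by regression, by weighting \citep{Abadie2005}, or by the double-robust estimators of \citet{LiLi2019} and \citet{SantAnna2020}. Double robustness guards against a misspecified working model. It gives no protection when parallel trend itself fails, as it typically does when assignment responds to past outcomes \citep{Ghanem2022}.

\citet{LiLi2019} took up this concern at the end of their study of rumble strips. They noted that parallel trend depends on the scale of the outcome, and that ignorability given the lagged outcome is a competing assumption. They asked whether the two analyses bracket the true effect beyond the linear models of \citet{Angrist2009}. \citet{DingLi2019} proved a nonparametric bracketing result, but stressed that it locates the effect only when one of the two assumptions holds. In traffic safety there is good reason to doubt both. Agencies treat sites with a bad crash record, which produces regression to the mean \citep{Hauer1997}. They also treat sites that engineers know to be hazardous for reasons the analyst does not see. The underlying question is therefore whether a before-after study can identify a causal effect when nobody knows how the units were chosen.

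In this paper we show that it can. We replace assumptions about selection by assumptions about the outcomes. The dependence between the ranks of successive untreated outcomes in the whole population is stable and complete, and treatment acts through an unknown increasing map. Under these conditions and overlap, two before periods and one after period identify the counterfactual distribution of the treated (Theorem \ref{thm:id}). There is no instrument, no conditional independence involving the treatment, and no exceptional set of selection mechanisms. To our knowledge, this is the first nonparametric result that point identifies a treatment effect in a short panel while leaving both the selection mechanism and the time trend unrestricted.

The proof is quantitative. It leads to a rank-based estimator whose error bound involves selection only through overlap (Theorem \ref{thm:est}), and to the exact worst-case rate for Gaussian dependence (Theorem \ref{thm:minimax}). It also applies to crash counts, where the Poisson law takes the place of the second before period (Theorem \ref{thm:count}).

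Section \ref{sec:main} states the assumptions, reviews related methods, and gives the identification and estimation results. Section \ref{sec:gauss} studies the Gaussian fixed-effects model, and Section \ref{sec:count} treats crash counts. Section \ref{sec:dis} discusses limitations. Proofs are in the Appendix.

\section{Causal Inference under Unrestricted Selection}\label{sec:main}

\subsection{Causal Estimands}

We observe $N$ independent and identically distributed units in periods $t-1$, $t$ and $t+1$, and drop the unit index $i$ when possible. No unit is treated in the first two periods, whose outcomes are $Y_{t-1}$ and $Y_t$. Units with $G=1$ are treated in period $t+1$, and $\pi=\Pr(G=1)>0$. We assume no interference and no anticipation. The after period has potential outcomes $Y_{t+1}(0)$ and $Y_{t+1}(1)$, and we observe $Y_{t+1}=Y_{t+1}(G)$. The identification results can be read conditionally on covariates, which we suppress.

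Our target is the counterfactual distribution of the treated,
\[
H(y)=\Pr\{Y_{t+1}(0)\le y\mid G=1\}.
\]
It determines the quantile effects on the treated. With $\theta_g=\E[Y_{t+1}(g)\mid G=1]$, it also determines the two estimands of \citet{LiLi2019} whenever they exist. These are the crash frequency difference and the crash modification factor,
\[
\tau_{\CFD}=\theta_1-\theta_0,\qquad \tau_{\CMF}=\theta_1/\theta_0 .
\]
Let $F$ be the distribution function of $Y_{t+1}(0)$ in the whole population. Since
\begin{equation}\label{eq:HF}
\pi H(y)=F(y)-\Pr(G=0,\,Y_{t+1}\le y),
\end{equation}
it is enough to identify $F$.

\subsection{Assumptions}

Until Section \ref{sec:count}, the distribution functions $F_{t-1}$, $F_t$ and $F$ of the three untreated outcomes are continuous. They are otherwise arbitrary, so the time trend is unrestricted. Define the population ranks
\[
W^-=F_{t-1}(Y_{t-1}),\qquad W=F_t(Y_t),\qquad U=F\{Y_{t+1}(0)\}.
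\]

\begin{assumption}\label{a:stable}(Stable Dependence) The pairs $(W^-,W)$ and $(W,U)$ have the same distribution function $C$.
\end{assumption}

\begin{assumption}\label{a:complete}(Bounded Completeness) If $f$ is bounded and $\E[f(U)\mid W]=0$, then $f(U)=0$ almost surely.
\end{assumption}

Neither assumption involves $G$. Assumption \ref{a:stable} holds whenever
\begin{equation}\label{eq:model}
Y_T(0)=\mu_T(Z_T),\qquad T=t-1,t,t+1,
\end{equation}
for a stationary process $Z_T$ and unknown strictly increasing functions $\mu_T$. The process may contain fixed effects and serially dependent shocks. Assumption \ref{a:complete} holds if $Z_T$ is Gaussian with nonzero first autocorrelation.

It also holds in the non-Gaussian fixed-effects model $Z_T=\alpha+\epsilon_T$. Here the $\epsilon_T$ are independent of each other and of $\alpha$, their common density has a characteristic function without zeros, and $\alpha$ has full support. To see this, suppose $\E[f(Z_{t+1})\mid Z_t]=0$ and put $k(a)=\E f(a+\epsilon_{t+1})$. Then $\E[k(\alpha)e^{\mathrm{i}x\alpha}]=0$ for all $x$, so the continuous function $k$ vanishes. Wiener's Tauberian theorem gives $f=0$ almost everywhere.

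\begin{assumption}\label{a:effect}(Increasing Effect Map) For some strictly increasing function $\Gamma$, the pairs $(Y_t,Y_{t+1}(1))$ and $(Y_t,\Gamma\{Y_{t+1}(0)\})$ have the same distribution given $G=1$.
\end{assumption}

If $Y_{t+1}(1)=\Gamma\{Y_{t+1}(0)\}$, Assumption \ref{a:effect} holds for every assignment mechanism. This covers no effect, constant additive or multiplicative effects, and rank-preserving effects whose size and sign vary over the distribution. More generally, treatment may reshuffle individual ranks. What is required is that, among the treated, one quantile-quantile map serves at every level of $Y_t$. This is a version of the rank similarity of \citet{CH2005}.

Finally, we assume \emph{weak overlap} in the untreated rank: $\Pr(G=0\mid U)>0$ almost surely. In a nondegenerate Gaussian model this holds even if all units with $Y_t$ above a threshold, and only those, are treated. All four conditions are unchanged by increasing transformations of the outcome, which may differ between periods.

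\subsection{Extant Methods: Restrictions on Selection}

Most alternatives to parallel trend substitute another restriction on selection. Changes-in-changes \citep{Athey2006} is scale-free, but needs the latent variable to be stationary \emph{within each group}. Selection on $Y_t$ generally breaks this. Stability of a copula over time was used by \citet{CallawayLi2019} and \citet{Callaway2021}. They impose it within the treated group and combine it with a separate identifying assumption, such as a distributional parallel trend.

The closest results allow selection on both latent traits and past outcomes. \citet{Ishimaru2026} identifies effects in short panels under completeness conditions, in the spirit of proxy methods \citep{Miao2018}. He requires earlier outcomes, later untreated outcomes, and the pair formed by the treatment and a reference-period outcome to be mutually independent given the latent traits. \citet{Zhang2026} uses a long panel and assumes ignorability given the latent traits and pre-treatment variables. Both exclude selection on transitory after-period shocks. Both leave the treated outcome unrestricted, so their models and ours are not nested. \citet{Bonhomme2025} allow arbitrary feedback from past outcomes and latent traits to treatment, within a parametric model for the outcome.

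In the instrumental variable quantile model of \citet{CH2005}, the instrument is independent of the rank $U$ and must be relevant for $G$. Our $W$ plays the opposite role. It is informative about $U$, and for identification it need not be related to $G$ at all.

\subsection{Identification}

\begin{theorem}\label{thm:id}
Under Assumptions \ref{a:stable}--\ref{a:effect} and weak overlap, the distribution of $(Y_{t-1},Y_t,G,Y_{t+1})$ determines $H$, and hence $\tau_{\CFD}$ and $\tau_{\CMF}$. Specifically, there exist nondecreasing functions $s_0,s_1:\mathbb{R}\to[0,1]$ such that
\begin{equation}\label{eq:match}
(W,\,s_G(Y_{t+1}))\ \text{has the same distribution as}\ (W^-,W),
\end{equation}
and every such pair has $s_0=F$.
\end{theorem}

The after-period outcomes order the units within each group. What is missing is how the two orderings fit together. Theorem \ref{thm:id} says that only one way of merging them reproduces the dependence seen before treatment.

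The reason is the following rigidity property. For any real random variables $(W,U)$, define
\[
\kappa(\eta)=\sup\Big\{|\E[f(U)\one(U\le c)]| : c\in\mathbb{R},\ |f|\le 1,\ \sup_w|\E[f(U)\one(W\le w)]|\le\eta\Big\}
\]
and $\omega(\delta)=\kappa(9\sqrt{\delta})+5\sqrt{\delta}$. These functions depend only on the law of $(W,U)$.

\begin{proposition}\label{prop:rigid}
Let $G\in\{0,1\}$ have an arbitrary joint distribution with $(W,U)$, and let $V=\varphi_G(U)$. Suppose that either
\begin{itemize}
\item[(a)] $U$ takes values in an open interval, and $\varphi_0,\varphi_1$ are increasing bijections of that interval; or
\item[(b)] $U$ is uniform on $(0,1)$, and $\varphi_0,\varphi_1:(0,1)\to[0,1]$ are nondecreasing.
\end{itemize}
If $\sup_{w,v}|\Pr(W\le w,V\le v)-\Pr(W\le w,U\le v)|<\delta$, then for every $c$,
\[
\max\{\Pr(U\le c<V),\ \Pr(V\le c<U)\}\le\omega(\delta).
\]
Under bounded completeness, $\omega(\delta)\to0$ as $\delta\to0$. In that case, if $(W,V)$ and $(W,U)$ have the same distribution, then $V=U$ almost surely.
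\end{proposition}

The pair $(U,V)$ lies on two increasing graphs. Moving back and forth between them traces a zigzag that never branches. This produces an event that can be written both as $\{U\in A\}$ and as $\{V\in B\}$. Completeness forces $A$ and $B$ to agree, and monotonicity then leaves no room for probability to cross the level $c$.

Iteration between two monotone maps is a familiar device. It appears in the study of doubly stochastic measures carried by two graphs \citep{Seethoff1978}, and in triangular models with a discrete instrument \citep{Torgovitsky2015,DF2015}. The new step is to combine it with completeness, which removes every condition on the law of $G$. The next result shows that the main ingredients cannot be dropped.

\begin{proposition}\label{prop:sharp}
The average effect on the treated is not identified if, with the other conditions of Theorem \ref{thm:id} retained, (i) there are three arms, whose potential outcomes are strictly increasing functions of one another; (ii) Assumption \ref{a:effect} is removed; or (iii) Assumption \ref{a:complete} is removed.
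\end{proposition}

\subsection{Estimation by Interleaving}

Let $R_{i,t-1}$ and $R_{it}$ be the sample ranks of unit $i$ in the two before periods. Call a permutation $R=(R_1,\ldots,R_N)$ an \emph{interleaving} if $R_i<R_j$ whenever $G_i=G_j$ and $Y_{i,t+1}<Y_{j,t+1}$. We measure its departure from \eqref{eq:match} by
\[
D(R)=\frac1N\max_{j,k}\Big|\#\{i:R_{it}\le j,\,R_i\le k\}-\#\{i:R_{i,t-1}\le j,\,R_{it}\le k\}\Big|.
\]
The estimator has two steps. First, choose an interleaving $\hat R$ that minimizes $D$, breaking ties by a fixed rule. Second, impute to each treated unit the outcome of the next control above it in $\hat R$. If there is none, impute the upper end of the outcome range, which may be $+\infty$. Let $\hat H(y)$ be the fraction of imputed values that are at most $y$. For bounded outcomes, let $\hat\theta_0$ be their mean, let $\hat\theta_1$ be the observed mean of the treated, and set $\hat\tau_{\CFD}=\hat\theta_1-\hat\theta_0$. Empty averages are zero.

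The minimization can be done exactly. An interleaving is a monotone lattice path whose node $(a,b)$ represents the $a$ lowest controls and the $b$ lowest treated units. The terms of $D$ with $k=a+b$ depend only on that node, so dynamic programming finds $\hat R$ in $O(N^3)$ operations.

The rate of convergence depends on whether treatment is associated with the past outcome among units of the same untreated rank. Let $K_g(w\mid u)=\Pr(W\le w\mid G=g,U=u)$. We call selection \emph{informative at} $u_0\in[0,1]$ if there are a neighborhood of $u_0$, a value $w$, a fixed sign and constants $\varepsilon,\gamma>0$ such that
\begin{equation}\label{eq:inform}
\varepsilon\le\Pr(G=1\mid U=u)\le1-\varepsilon,\qquad \pm\{K_0(w\mid u)-K_1(w\mid u')\}\ge\gamma
\end{equation}
for almost all $u,u'\in(0,1)$ in that neighborhood. When these conditional probabilities are continuous in $u$, this just says that $G$ and $W$ are not independent given $U=u_0$.

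\begin{theorem}\label{thm:est}
Suppose the conditions of Theorem \ref{thm:id} hold.
\begin{itemize}
\item[(i)] $\sup_y|\hat H(y)-H(y)|\to0$ almost surely.
\item[(ii)] There is a random variable $\Delta_N$ with $\Pr(\sqrt N\Delta_N>x)\le Ke^{-x^2}$ for all $x>0$, where $K$ is an absolute constant, such that if $\Pr(G=0\mid U)\ge\varepsilon$, then almost surely
\[
\sup_y|\hat H(y)-H(y)|\le\frac{\omega(14\Delta_N)}{\pi\varepsilon}+\frac{2\Delta_N}{\pi}.
\]
\item[(iii)] If selection is informative at every point of a closed set $J\subset[0,1]$, then
\[
\sup_{y:\,F(y)\in J}|\hat H(y)-H(y)|=O_p(N^{-1/2}).
\]
If $J=[0,1]$ and the outcomes are bounded, then $\hat\tau_{\CFD}-\tau_{\CFD}=O_p(N^{-1/2})$.
\end{itemize}
\end{theorem}

The bound in (ii) is uniform over selection mechanisms with given $\pi$ and $\varepsilon$. The same estimator attains the rate in (iii) without being told that selection is informative. The proof also shows that $D(\hat R)\le6\Delta_N$ under Assumptions \ref{a:stable} and \ref{a:effect} alone, so a large value of $\sqrt N D(\hat R)$ is evidence against them.

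\section{Performance in the Gaussian Fixed-Effects Model}\label{sec:gauss}

To illustrate both the favorable and the unfavorable case, consider \eqref{eq:model} with
\begin{equation}\label{eq:gauss}
Z_T=\sqrt\rho\,\alpha+\sqrt{1-\rho}\,\epsilon_T,\qquad 0<\rho<1,
\end{equation}
where $\alpha$ and the $\epsilon_T$ are independent standard normal variables. Suppose first that units with a higher latent risk or a worse record are more likely to be treated.

\begin{proposition}\label{prop:mono}
In model \eqref{eq:gauss}, let $\Pr(G=1\mid\alpha,Z_{t-1},Z_t,Z_{t+1})=e(\alpha,Z_{t-1},Z_t)$, where $e$ is nondecreasing in each argument and not constant. Then weak overlap holds, and selection is informative at every $u_0\in(0,1)$.
\end{proposition}

Under Assumption \ref{a:effect}, $\hat H(y)$ is therefore root-$N$ consistent whenever $0<F(y)<1$, whatever the form of $e$. This is the setting in which DID and lagged-outcome adjustment are generally both inconsistent.

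For the worst case, fix $0<\rho<1$ and $0<\varepsilon\le1/4$. Let $\mathcal P$ contain all processes that satisfy Assumptions \ref{a:stable} and \ref{a:effect} with $C$ the Gaussian copula of correlation $\rho$, have after-period potential outcomes in $[0,1]$, and satisfy $\Pr(G=0\mid U)\ge\varepsilon$ and $\pi\ge\varepsilon$.

\begin{theorem}\label{thm:minimax}
There are constants $k_1,k_2>0$, depending only on $\rho$ and $\varepsilon$, such that for all large $N$,
\[
\frac{k_1}{\sqrt{\log N}}\le\inf_{\tilde\tau}\sup_{\mathcal P}\E|\tilde\tau-\tau_{\CFD}|\le\sup_{\mathcal P}\E|\hat\tau_{\CFD}-\tau_{\CFD}|\le\frac{k_2}{\sqrt{\log N}},
\]
where the infimum is over all estimators.
\end{theorem}

The interleaving estimator is thus minimax rate optimal, although it uses neither $\rho$ nor normality. The lower bound already holds in model \eqref{eq:gauss} with an additive trend and a constant effect on the probit scale. In that construction the propensity lies in $[1/4,3/4]$ and depends only on $(\alpha,Z_{t-1},Z_t)$. The slow rate is therefore the cost of leaving selection unrestricted, and this parametric outcome model would not remove it.

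\section{Application to Crash Count Models}\label{sec:count}

\subsection{Model Specification}

Crash counts are small integers with many ties, so we apply the argument to the latent crash rates. Let $\Lambda>0$ be the unobserved rate of a site, with an arbitrary distribution. The \emph{two-period model} is
\begin{equation}\label{eq:poisson}
Y_t\mid\Lambda\sim\Poi(\Lambda),\qquad Y_{t+1}(g)\mid\Lambda,Y_t,G\sim\Poi\{h_g(\Lambda)\},\quad g=0,1,
\end{equation}
where $h_0$ and $h_1$ are unknown increasing bijections of $(0,\infty)$. The propensity $\Pr(G=1\mid\Lambda,Y_t)$ is arbitrary, subject to $\pi>0$ and $\Pr(G=0\mid\Lambda)>0$. A gamma law for $\Lambda$ with linear $h_g$ gives the negative binomial model behind the Empirical Bayes method \citep{Hauer1997}.

The \emph{three-period model} lets sites change their ordering by risk. The rates $\Lambda_{t-1}$, $\Lambda_t$ and $\Lambda_{t+1}(0)$ have continuous distributions and satisfy Assumptions \ref{a:stable} and \ref{a:complete} and weak overlap. Further, $\Lambda_{t+1}(1)=\Gamma\{\Lambda_{t+1}(0)\}$ with $\Gamma$ strictly increasing. Given all the rates, $Y_{t-1}$ and $Y_t$ are independent Poisson counts with means $\Lambda_{t-1}$ and $\Lambda_t$. Given the rates, these two counts and $G$, the count $Y_{t+1}(g)$ is Poisson with mean $\Lambda_{t+1}(g)$.

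\subsection{Results}

\begin{theorem}\label{thm:count}
In the two-period model, the distribution of $(Y_t,G,Y_{t+1})$ determines $H$, and hence $\tau_{\CFD}$ and $\tau_{\CMF}$. In the three-period model, the distribution of $(Y_{t-1},Y_t,G,Y_{t+1})$ determines them.
\end{theorem}

Two counts per site therefore separate the treatment effect from an unknown nonlinear trend, regression to the mean and unmeasured confounding at the same time. Changes-in-changes, by comparison, gives only bounds for discrete outcomes unless further assumptions are added \citep{Athey2006}.

For estimation, fix $L>2$ and let $\mathcal M$ be the set of two-period models with the following properties. The rate $\Lambda$ lies in $[1/L,L]$. On this interval each $h_g$ has values in $[1/L^2,L^2]$ and difference quotients in $[1/L,L]$. Both $\pi$ and $\Pr(G=0\mid\Lambda)$ are at least $1/L$.

\begin{proposition}\label{prop:count}
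Choose a model in $\mathcal M$ whose probability mass function for $(Y_t,G,Y_{t+1})$ is closest in $\ell_1$ to the empirical one. If the true model is in $\mathcal M$, the fitted values of $\tau_{\CFD}$ and $\tau_{\CMF}$ are strongly consistent.
\end{proposition}

A closed form is available when $h_g(\lambda)=\lambda/\beta_g$, so that $\tau_{\CMF}=\beta_0/\beta_1$. Because $\E[\Lambda Y_t]=\E[\Lambda^2]=\E[Y_t(Y_t-1)]$, we have
\[
\E[\beta_GY_{t+1}]=\E[Y_t],\qquad \E[\beta_GY_{t+1}Y_t]=\E[Y_t(Y_t-1)].
\]
These are feedback-robust moments of the kind characterized by \citet{Bonhomme2025}, and they are linear in $(\beta_0,\beta_1)$. If the system is nonsingular and $\E[\Lambda^4]<\infty$, its sample version is root-$N$ consistent. Theorem \ref{thm:count} shows that identification needs neither linearity nor nonsingularity.

\section{Discussion}\label{sec:dis}

We have shown that a before-after study need not choose between parallel trend and ignorability given the lagged outcome. If the rank dependence of untreated outcomes is stable and complete, and treatment acts through an increasing map, the effect of a binary treatment is identified under any selection mechanism with overlap.

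The approach has several limitations. First, DID leaves the treated outcome unrestricted, whereas we need Assumption \ref{a:effect}. Proposition \ref{prop:sharp} shows that this assumption cannot simply be removed. Stable dependence is also a substantive assumption, although a further before period would allow a placebo check.

Second, Assumption \ref{a:stable} and the first part of \eqref{eq:poisson} describe the population from which the treated units were chosen. They can fail in a sample whose controls were matched on past outcomes. \citet{DingLi2019} describe the Pennsylvania rumble strip controls as matched in this way, so those data are not suitable without sampling weights.

Third, our results are theoretical, and we have not studied finite-sample performance numerically. By Theorem \ref{thm:minimax}, root-$N$ precision cannot hold uniformly over selection mechanisms. The limiting distribution of the interleaving estimator, estimation with continuous covariates, and rates in the nonparametric count model remain open.

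\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:rigid}}

We may assume $\delta\le1$. Write $p_+=\Pr(U\le c<V)$ and $p_-=\Pr(V\le c<U)$. Letting $w\to\infty$ in the hypothesis gives $|p_+-p_-|\le\delta$. For the inequality it therefore suffices to prove
\begin{equation}\label{eq:goal}
p_+\le\kappa(9\sqrt\delta)+4\sqrt\delta .
\end{equation}

\emph{Case (a).} If $c$ is outside the interval, then $p_+=0$. Otherwise put $a_g=\varphi_g^{-1}(c)$, so that
\[
p_+=\sum_g\Pr(G=g,\,a_g<U\le c),\qquad p_-=\sum_g\Pr(G=g,\,c<U\le a_g).
\]
If $a_0,a_1$ are both at most $c$, or both at least $c$, one of these sums vanishes and $p_+\le\delta$. Exchanging the group labels if necessary, we may thus assume $a_0<c<a_1$.

Let $\psi=\varphi_1^{-1}\circ\varphi_0$, an increasing bijection with $\psi(a_0)=a_1$. For $j\in\mathbb Z$ define
\[
A_j=\big(\psi^j(a_0),\psi^j(c)\big],\qquad B_j=\varphi_0(A_j)=\varphi_1(A_{j+1}).
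\]
Since $\psi^j(a_0)<\psi^j(c)<\psi^{j+1}(a_0)$, the intervals $A_j$ are disjoint and increase with $j$. The same is true of the $B_j$. Moreover, $c$ is the right endpoint of $A_0$ and the left endpoint of $B_0$. Hence $A_j\subset(-\infty,c]$ for $j\le0$ and $B_j\subset(-\infty,c]$ for $j\le-1$, while all the other intervals lie in $(c,\infty)$.

Put $I_{g,j}=\one(G=g,U\in A_j)$. Then
\[
\one(U\in A_j)=I_{0,j}+I_{1,j},\qquad \one(V\in B_j)=I_{0,j}+I_{1,j+1},\qquad p_+=\E[I_{0,0}].
\]
Let $M=\lceil\delta^{-1/2}\rceil\le2\delta^{-1/2}$. By disjointness, some $k\in\{1,\ldots,M\}$ satisfies $\Pr(U\in A_{-k}\cup A_k)\le1/M$. Set $A=\bigcup_{j=-k}^{k}A_j$ and $B=\bigcup_{j=-k}^{k-1}B_j$. Summing over $j$ gives
\begin{align}
\one(U\in A)-\one(V\in B)&=I_{1,-k}+I_{0,k},\label{eq:tel1}\\
\one(U\in A,U\le c)-\one(V\in B,V\le c)&=I_{1,-k}+I_{0,0}.\label{eq:tel2}
\end{align}

Let $f=\one_A-\one_B$, so $|f|\le1$. As $B$ is a union of $2k$ half-open intervals,
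\[
|\Pr(W\le w,V\in B)-\Pr(W\le w,U\in B)|\le4k\delta .
\]
With \eqref{eq:tel1}, this gives $|\E[f(U)\one(W\le w)]|\le1/M+4M\delta\le9\sqrt\delta$ for all $w$. The set $B\cap(-\infty,c]$ is a union of $k$ such intervals, so \eqref{eq:tel2} gives
\[
p_+\le\E[f(U)\one(U\le c)]+2k\delta\le\kappa(9\sqrt\delta)+4\sqrt\delta .
\]

\emph{Case (b).} Let $\varphi_{g,n}$ interpolate linearly between $(0,0)$, the points $(j/n,\,(1-1/n)\varphi_g(j/n)+j/n^2)$ for $0<j<n$, and $(1,1)$. This is an increasing bijection of $(0,1)$, and it converges to $\varphi_g$ at every continuity point. Thus $V_n=\varphi_{G,n}(U)\to V$ almost surely. Let $d<\delta$ be the supremum in the hypothesis. Because $U$ is uniform, the same supremum for $V_n$ is at most $d+\eta+\Pr(|V_n-V|>\eta)$ for every $\eta>0$. It is therefore below $\delta$ for large $n$, and \eqref{eq:goal} holds for $V_n$. By Fatou's lemma $p_+\le\liminf_n\Pr(U\le c<V_n)$, which proves \eqref{eq:goal} for $V$.

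\emph{Completeness.} Let $|f_n|\le1$ and $\sup_w|\E[f_n(U)\one(W\le w)]|\to0$. Work in the $L^2$ space of the law of $U$. Any weak subsequential limit $f$ is bounded and satisfies $\E[f(U)\Pr(W\le w\mid U)]=0$ for all $w$. Hence $\E[f(U)\mid W]=0$ and $f=0$, so $f_n\to0$ weakly. The indicators $\one(\cdot\le c)$ form a totally bounded subset of this space, so $\sup_c|\E[f_n(U)\one(U\le c)]|\to0$. This proves $\kappa(\eta)\to0$ as $\eta\to0$.

Finally, if $(W,V)$ and $(W,U)$ have the same law, let $\delta\to0$. Then $p_+=p_-=0$ for every rational $c$, and so $V=U$ almost surely.

\subsection*{Proof of Theorem \ref{thm:id}}

\emph{Existence.} Let $\Gamma^-$ be the nondecreasing generalized inverse of $\Gamma$, so that $\Gamma^-\{\Gamma(y)\}=y$. Define
\[
r_0=F,\quad r_1=F\circ\Gamma^-,\quad q_0=F^{-1},\quad q_1=\Gamma\circ F^{-1},\quad U^*=r_G(Y_{t+1}).
\]
The $q_g$ are strictly increasing because $F$ is continuous. For controls, $U^*=U$. For the treated, Assumption \ref{a:effect} says that $(W,Y_{t+1})$ is distributed as $(W,q_1(U))$, and $r_1\{q_1(u)\}=u$. Hence
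\begin{equation}\label{eq:star}
(W,G,U^*)\ \text{is distributed as}\ (W,G,U),\qquad Y_{t+1}=q_G(U^*)\ \text{almost surely}.
\end{equation}
By Assumption \ref{a:stable}, $(r_0,r_1)$ satisfies \eqref{eq:match}.

\emph{Uniqueness.} For nondecreasing $s_0,s_1:\mathbb R\to[0,1]$, put
\[
d(s)=\sup_{w,v}|\Pr\{W\le w,\,s_G(Y_{t+1})\le v\}-C(w,v)|.
\]
Let $m(\ell)$ be the minimum of $\Pr(G=0,U\in I)$ over intervals $I\subset[0,1]$ of length $\ell$. This function is nondecreasing. It is positive for $\ell>0$ by weak overlap and compactness. We claim that
\begin{equation}\label{eq:stab}
d(s)<\delta\quad\Longrightarrow\quad m(|s_0(y)-F(y)|)\le\omega(\delta)\ \text{ for all } y.
\end{equation}
Put $\varphi_g=s_g\circ q_g$ and $V=s_G(Y_{t+1})=\varphi_G(U^*)$. Proposition \ref{prop:rigid}(b) applies to $(W,U^*,G)$. Since $F\{q_0(u)\}=u$,
\begin{equation}\label{eq:order}
u>F(y)\ \Rightarrow\ \varphi_0(u)\ge s_0(y),\qquad u<F(y)\ \Rightarrow\ \varphi_0(u)\le s_0(y).
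\end{equation}
If $F(y)<c<s_0(y)$, the event $\{G=0,\,F(y)<U^*\le c\}$ is contained in $\{U^*\le c<V\}$, and we let $c\uparrow s_0(y)$. If $c=s_0(y)<F(y)$, the event $\{G=0,\,c<U^*<F(y)\}$ is contained in $\{V\le c<U^*\}$. This proves \eqref{eq:stab}.

If $s$ satisfies \eqref{eq:match}, then $d(s)=0$, and letting $\delta\to0$ gives $s_0=F$. Condition \eqref{eq:match} involves only the observed distribution. Thus $F$ is identified, and so is $H$ by \eqref{eq:HF}.

\subsection*{Proof of Proposition \ref{prop:sharp}}

For (i) and (ii), let $Z_T$ follow \eqref{eq:gauss}, and let the observed outcomes be $Y_T=Z_T$. Write $p(z\mid w)$ for the density of $Z_{t+1}$ given $Z_t=w$. Draw $S\in\{-1,0,1\}$ by the Metropolis rule
\[
\Pr(S=\pm1\mid Z_{t-1},Z_t=w,Z_{t+1}=z)=\tfrac13\min\{1,\ p(z\pm1\mid w)/p(z\mid w)\},
\]
and put $Z'=Z_{t+1}+S$. Given $Z_t=w$, the flows from $z$ to $z+1$ and from $z+1$ to $z$ both equal $\frac13\min\{p(z\mid w),p(z+1\mid w)\}$. Hence $(Z_t,Z')$ has the same law as $(Z_t,Z_{t+1})$. Each value of $S$ has positive probability given $Z_{t+1}$, and also given $Z'$.

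(i) Let $S$ be the arm, with $S=0$ the control. In one process every potential outcome is $Z_{t+1}$. In another the potential outcome under arm $k$ is $Z'-k$. Both satisfy the conditions and give the observed outcome $Z_{t+1}$. The effect of arm $k$ is $0$ in the first and $-k$ in the second.

(ii) Let $G=\one(S\ne1)$ and $Y_{t+1}(1)=Z_{t+1}$. The choices $Y_{t+1}(0)=Z_{t+1}$ and $Y_{t+1}(0)=Z'-1$ give the same data. Both satisfy Assumptions \ref{a:stable} and \ref{a:complete} and weak overlap. The first has $\tau_{\CFD}=0$ and the second has $\tau_{\CFD}\ge1$.

(iii) Let $Y_{t-1},Y_t,U$ be independent uniform variables. In one process $G$ is an independent fair coin and both potential outcomes equal $U$. In another, $\Pr(G=1\mid Y_{t-1},Y_t,U)=U$, $Y_{t+1}(0)=2U-U^2$ and $Y_{t+1}(1)=U^2$. In both, the data are three independent uniform variables and an independent fair coin. The values of $\tau_{\CFD}$ are $0$ and $-1/3$.

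\subsection*{Proof of Theorem \ref{thm:est}}

Let $\Delta_N$ be the supremum distance between the empirical and true distribution functions of $(W^-,W,U^*,G,Y_{t+1})$. By \citet{Kiefer1961}, $\Pr(\sqrt N\Delta_N>x)\le Ke^{-x^2}$ for all $N$, all $x>0$ and all distributions, with $K$ depending only on the dimension. In particular, $\Delta_N\to0$ almost surely. Also $\Delta_N>0$. Almost surely there are no ties in $W^-$, $W$ or $U^*$.

\emph{Parts (i) and (ii).} Let $R^*$ be the ranks of the $U_i^*$. By \eqref{eq:star}, $R^*$ is an interleaving. The normalized ranks $R_{i,t-1}/N$, $R_{it}/N$ and $R_i^*/N$ are within $\Delta_N$ of $W_i^-$, $W_i$ and $U_i^*$. The function $C$ is $1$-Lipschitz in each argument. Hence the empirical distribution functions of $(R_{i,t-1},R_{it})/N$ and of $(R_{it},R_i^*)/N$ are both within $3\Delta_N$ of $C$, and
\[
D(\hat R)\le D(R^*)\le6\Delta_N .
\]
Define $\hat s_g(y)=\max\{\hat R_i/N:G_i=g,\ Y_{i,t+1}\le y\}$, with $\max\emptyset=0$. These functions are nondecreasing, and $\hat s_{G_i}(Y_{i,t+1})=\hat R_i/N$.

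For any nondecreasing pair $s$, the indicator of $\{W\le w,\,s_G(Y_{t+1})\le v\}$ is a signed sum of three indicators of lower orthants, possibly open in the last coordinate. Its empirical and true means thus differ by at most $3\Delta_N$, simultaneously for all $s$, $w$ and $v$. Replacing $W_i$ by $R_{it}/N$ costs a further $\Delta_N$. Consequently
\[
d(\hat s)\le4\Delta_N+D(\hat R)+3\Delta_N<14\Delta_N,
\]
and \eqref{eq:stab} gives $m(|\hat s_0(y)-F(y)|)\le\omega(14\Delta_N)$ for all $y$.

A treated unit has an imputed value of at most $y$ exactly when it is ranked below a control whose outcome is at most $y$. With $\hat\pi=N^{-1}\sum_iG_i$, this means
\[
\hat s_0(y)=N^{-1}\#\{i:G_i=0,\,Y_{i,t+1}\le y\}+\hat\pi\hat H(y).
\]
Comparing with \eqref{eq:HF},
\begin{equation}\label{eq:Hs}
\pi|\hat H(y)-H(y)|\le|\hat s_0(y)-F(y)|+2\Delta_N .
\end{equation}
Part (i) follows because $\omega(14\Delta_N)\to0$ and $m$ is nondecreasing and positive on $(0,1]$. Part (ii) follows from $m(\ell)\ge\varepsilon\ell$.

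\emph{Part (iii).} Let \eqref{eq:inform} hold within distance $3\ell$ of $u_0$. Put $\delta=14\Delta_N$ and $\zeta=2\delta/(\gamma\varepsilon)$. With probability tending to one, $\omega(\delta)<\varepsilon\ell$ and $2\zeta<\ell$, and we work on this event. Treat $\hat s$ as fixed, and let $\varphi_g=\hat s_g\circ q_g$ and $V=\varphi_G(U^*)$.

Fix $c\in(0,1)$ with $|c-u_0|<2\ell$, and let $a_g=\sup\{u:\varphi_g(u)\le c\}$, with $\sup\emptyset=0$. Let $p_g$ be the probability that $G=g$ and $U^*$ lies between $a_g$ and $c$. Proposition \ref{prop:rigid} gives $p_g<\varepsilon\ell$. Hence $|a_g-c|<\ell$, and \eqref{eq:inform} applies between $a_g$ and $c$. Now
\[
\Pr(W\le w,V\le c)-C(w,c)=\sum_g\operatorname{sign}(a_g-c)\,p_g\bar K_g,
\]
where $\bar K_g$ is a weighted average of $K_g(w\mid u)$ over that range. The same identity holds for $w=\infty$ with $\bar K_g$ replaced by one.

Unless $a_0$ and $a_1$ lie strictly on opposite sides of $c$, the identity for $w=\infty$ gives $p_0\le\delta$. If they do, then $|p_0-p_1|\le\delta$ and $|p_0\bar K_0-p_1\bar K_1|\le\delta$, so
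\[
\gamma p_0\le p_0|\bar K_0-\bar K_1|\le2\delta .
\]
Since $\gamma\le1$, in both cases $|a_0-c|\le p_0/\varepsilon\le\zeta$.

Now let $|F(y)-u_0|<\ell$. Take $c=F(y)+2\zeta$. If $c<1$, then $a_0>F(y)$, and \eqref{eq:order} gives $\hat s_0(y)\le c$. If $c\ge1$, this bound is trivial. Taking $c=F(y)-2\zeta$ gives $\hat s_0(y)\ge c$ in the same way. Thus $|\hat s_0(y)-F(y)|\le2\zeta=O_p(N^{-1/2})$ uniformly over these $y$. A finite cover of $J$ and \eqref{eq:Hs} prove the first claim. For bounded outcomes, $|\hat\theta_0-\theta_0|\le\int|\hat H-H|$ over the outcome range and $\hat\theta_1-\theta_1=O_p(N^{-1/2})$, which proves the second.

\subsection*{Proof of Proposition \ref{prop:mono}}

Given $Z_t=w$ and $Z_{t+1}=z$, the pair $(\alpha,Z_{t-1})$ is normal with a fixed covariance matrix, and both means are positive multiples of $w+z$. By monotonicity and dominated convergence, $\Pr(G=1\mid Z_t=w,Z_{t+1}=z)$ tends to $\sup e$ as $w\to\infty$ and to $\inf e$ as $w\to-\infty$. These limits differ. For every $z$, therefore, $G$ is nondegenerate and not independent of $Z_t$ given $Z_{t+1}=z$. The law of $(\alpha,Z_{t-1},Z_t)$ given $Z_{t+1}=z$ is continuous in $z$ in total variation. Hence $\Pr(G=1\mid U=u)$ and $K_g(w\mid u)$ are continuous on $(0,1)$, and \eqref{eq:inform} follows.

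\subsection*{Proof of Theorem \ref{thm:minimax}}

Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\emph{Upper bound.} The function $\kappa$ is unchanged if we replace $(W,U)$ by standard normal variables $(\tilde W,Z)$ with correlation $\rho$. Let $f$ be as in the definition of $\kappa(\eta)$, with $0<\eta\le1/2$. Then $|\E f(Z)|\le\eta$. The function $f_0=\{f-\E f(Z)\}/2$ has mean zero and $|f_0|\le1$. Therefore $Q(w)=\E[f_0(Z)\one(\tilde W\le w)]$ satisfies
\[
|Q(w)|\le\min\{\eta,\Phi(-|w|)\}\le\sqrt\eta\,e^{-w^2/4},\qquad \int|Q|\le4\sqrt\eta .
\]
Integration by parts gives $|\E[f_0(Z)e^{\mathrm ix\tilde W}]|\le4|x|\sqrt\eta$. This expectation equals $e^{-(1-\rho^2)x^2/2}\,\E[f_0(Z)e^{\mathrm i\rho xZ}]$, so
\[
|\E[f_0(Z)e^{\mathrm ixZ}]|\le4\rho^{-1}|x|\sqrt\eta\,e^{x^2/(2\rho^2)} .
\]
Apply Esseen's smoothing inequality \citep[Chapter 5]{Petrov1995} to the probability densities $(1+f_0)\phi$ and $\phi$. It states that, for an absolute constant $K'$ and every $b>0$,
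\[
\sup_c|\E[f_0(Z)\one(Z\le c)]|\le K'\Big(\int_{-b}^b\frac{|\E[f_0(Z)e^{\mathrm ixZ}]|}{|x|}\,dx+\frac1b\Big).
\]
With $b=\rho\{\log(1/\eta)/2\}^{1/2}$, the integral is at most $8b\eta^{1/4}/\rho$. Hence $\kappa(\eta)=O(\{\log(1/\eta)\}^{-1/2})$, which also verifies Assumption \ref{a:complete}. It follows that $\omega(\delta)=O(\{\log(1/\delta)\}^{-1/2})$ as $\delta\to0$.

On the event $\Delta_N\le N^{-1/4}$, Theorem \ref{thm:est}(ii) gives $|\hat\theta_0-\theta_0|=O\{(\log N)^{-1/2}\}$, and $|\hat\theta_1-\theta_1|=O(N^{-1/4})$. Both bounds are uniform over $\mathcal P$. The complement has probability at most $Ke^{-\sqrt N}$, and the loss is at most $2$. This proves the upper bound.

\emph{Lower bound.} We first split $\phi$ into two parts that are almost translates of each other. For small $\nu>0$, let $\nabla f(x)=f(x-\nu)-f(x)$ and $M=\lfloor(5\nu)^{-2}\rfloor$. Put
\[
\tilde a=\tfrac12\sum_{j=0}^{M-1}(-\nabla/2)^j\phi,\qquad\text{so that}\qquad \tilde a(x)+\tilde a(x-\nu)-\phi(x)=-(-\nabla/2)^M\phi(x).
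\]
Let $|x|\le1/(5\nu)$ and $1\le j\le M$. By the mean value theorem for finite differences, $|\nabla^j\phi(x)|=\nu^j|\phi^{(j)}(y)|$ for some $y\in[x-j\nu,x]$. For a standard normal $\xi$, the Hermite formula and Minkowski's inequality give
\[
|\phi^{(j)}(y)|=\phi(y)\,|\E(y+\mathrm i\xi)^j|\le\phi(y)(|y|+\sqrt j)^j .
\]
Also $\phi(y)\le\phi(x)e^{|x|j\nu}\le\phi(x)e^{j/5}$ and $\nu(|y|+\sqrt j)\le\frac15+\frac1{25}+\frac15$. Since $\frac{11}{25}e^{1/5}<\frac23$, we obtain
\[
|(\nabla/2)^j\phi(x)|\le3^{-j}\phi(x).
\]
Let $a=\tilde a$ on $|x|\le1/(5\nu)$ and $a=\phi/2$ elsewhere. Then $\phi/4\le a\le3\phi/4$ everywhere. Splitting the integral at $|x|=1/(5\nu)-\nu$ gives
\begin{equation}\label{eq:tv}
\int|a(x)+a(x-\nu)-\phi(x)|\,dx\le3^{-M}+2\Pr\{|\xi|>1/(5\nu)-2\nu\}\le e^{-k_0/\nu^2}
\end{equation}
for an absolute constant $k_0>0$ and all small $\nu$.

In model \eqref{eq:gauss}, let $X$ be the standardized residual of $\alpha$ given $(Z_{t-1},Z_t)$. It is standard normal and independent of $O=(Z_{t-1},Z_t,\epsilon_{t+1})$. Moreover, $Z_{t+1}$ is a linear function of $O$ plus $\sigma X$, where $\sigma>0$ depends only on $\rho$. Let the before outcomes be $\Phi(Z_{t-1})$ and $\Phi(Z_t)$, and define two processes:
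\begin{align*}
P:&\quad \Pr(G=0\mid X,O)=a(X)/\phi(X), &Y_{t+1}(g)&=\Phi(Z_{t+1});\\
P':&\quad \Pr(G=1\mid X,O)=a(X)/\phi(X), &Y_{t+1}(g)&=\Phi\{Z_{t+1}+(2g-1)\sigma\nu\}.
\end{align*}
Both belong to $\mathcal P$. Under $P$, $\tau_{\CFD}=0$. Under $P'$, its value $\tau'$ satisfies
\[
\tau'\ge\tfrac14\E[\Phi(Z_{t+1}+\sigma\nu)-\Phi(Z_{t+1}-\sigma\nu)]\ge k'\nu
\]
for small $\nu$, with $k'>0$ depending only on $\rho$.

Put $\tilde X=X$ under $P$ and $\tilde X=X+(2G-1)\nu$ under $P'$. In both processes the data are the same function of $O$ and the pair $(G,\tilde X)$, which is independent of $O$. The sub-densities of $\tilde X$ on $G=0$ and $G=1$ are $a(x)$ and $(\phi-a)(x)$ under $P$. Under $P'$ they are $(\phi-a)(x+\nu)$ and $a(x-\nu)$. The total variation distance for one unit is therefore at most the integral in \eqref{eq:tv}.

Take $\nu=\{k_0/\log(2N)\}^{1/2}$. The distance between the two samples is then at most $1/2$, so every estimator satisfies
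\[
\E_P|\tilde\tau|+\E_{P'}|\tilde\tau-\tau'|\ge\tau'/2\ge k'\nu/2 .
\]
This proves the lower bound.

\subsection*{Proof of Theorem \ref{thm:count}}

We use two standard facts about a count $Y$ with $Y\mid\Lambda\sim\Poi(\Lambda)$. The law of $Y$ determines the law of $\Lambda$. If $f$ is bounded and $\E[f(\Lambda)\mid Y]=0$, then $f(\Lambda)=0$ almost surely. Both follow from
\[
\E[f(\Lambda)z^Y]=\E[f(\Lambda)e^{-(1-z)\Lambda}],\qquad 0<z<1,
\]
and the uniqueness of Laplace transforms. The first fact extends in the same way to pairs of conditionally independent counts.

\emph{Two periods.} Consider two models with the same observed distribution, and mark the second with primes. They share the law of $\Lambda$, and hence that of $(Y_t,\Lambda)$. Applying the first fact within each cell of $(Y_t,G)$ shows that they also share the law of $(Y_t,G,h_G(\Lambda))$.

In the first model define $V=(h'_G)^{-1}\{h_G(\Lambda)\}$. Then $(Y_t,G,V)$ has the law that $(Y_t,G,\Lambda')$ has in the second. In particular, $(Y_t,V)$ and $(Y_t,\Lambda)$ have the same law. Proposition \ref{prop:rigid}(a), with $W=Y_t$ and $U=\Lambda$, gives $V=\Lambda$ almost surely.

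The two models therefore share the law of $(G,\Lambda)$, and $h'_0(\Lambda)=h_0(\Lambda)$ almost surely on $\{G=0\}$. Since $\Pr(G=0\mid\Lambda)>0$, this equality holds almost surely. Given $G=1$, the count $Y_{t+1}(0)$ is thus the same Poisson mixture in both models.

\emph{Three periods.} Now $U$ is the population rank of $\Lambda_{t+1}(0)$. The before counts determine the law of $(\Lambda_{t-1},\Lambda_t)$. By Assumption \ref{a:stable}, they determine the law of $(\Lambda_t,U)$, and hence that of $(Y_t,U)$. The law of $(Y_t,G,\Lambda_{t+1}(G))$ is determined cell by cell as above.

Suppose $f$ is bounded and $\E[f(U)\mid Y_t]=0$. Since $Y_t$ and $U$ are independent given $\Lambda_t$, the second fact gives $\E[f(U)\mid\Lambda_t]=0$. Assumption \ref{a:complete} then gives $f(U)=0$.

The proof of \eqref{eq:stab} did not use the uniformity of $W$. We may therefore apply it with $W=Y_t$, with $C$ the identified distribution function of $(Y_t,U)$, and with $\Lambda_{t+1}(G)$ as the outcome. This identifies the law of $\Lambda_{t+1}(0)$ and, by \eqref{eq:HF}, its law given $G=1$. The distribution $H$ is the corresponding Poisson mixture.

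\subsection*{Proof of Proposition \ref{prop:count}}

Describe a model by the law of $(\Lambda,Y_t,G)$, with the weak topology, and by the restrictions of $h_0,h_1$ to $[1/L,L]$, with the uniform topology. Every restriction obeying the stated bounds extends to an increasing bijection of $(0,\infty)$.

The laws are tight because $\Lambda\le L$. The Poisson and overlap conditions are closed, since they can be written as
\[
\E[f(\Lambda)\one(Y_t=y)]=\E[f(\Lambda)e^{-\Lambda}\Lambda^y/y!],\qquad \E[f(\Lambda)(1-G)]\ge\E[f(\Lambda)]/L
\]
for all $y$ and all continuous $f\ge0$. The condition on $\pi$ is also closed. By the theorems of Prokhorov and Arzel\`a--Ascoli, $\mathcal M$ is compact.

Each observed cell probability is continuous on $\mathcal M$. By Scheff\'e's lemma, so is the observed mass function in $\ell_1$. The quantities $\theta_g=\E[Gh_g(\Lambda)]/\pi$ are continuous and positive. The empirical mass function converges almost surely to the true one in $\ell_1$, and hence so does the fitted one. Every limit point of the fitted models thus has the true observed distribution. By Theorem \ref{thm:count}, it has the true $\theta_0$ and $\theta_1$, which proves the claim.

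\end{document}
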